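\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bigW}{\mathfrak{W}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\Enc}{\mathrm{Enc}}

\begin{document}

\title{Reliable, Deniable, and Hidable Communication\\ by Counting Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice is joined to Bob by noiseless parallel links that normally carry i.i.d.\ innocent traffic, and Willie taps an unknown subset of them. Kadhe, Jaggi, Bakshi, and Sprintson determined the rate at which she can communicate deniably, and the rate at which she can do so while also hiding the message from every observation that Willie might make. We give a short proof of both capacity theorems. Deniability and hidability are imposed as linear equations on the joint distribution of message and codeword, and a dimension count shows that a solution of smallest support can be decoded. No random codebook, type class, or Chernoff bound is needed. If the encoder may use arbitrary real probabilities, then at every rate below the deniable and hidable capacity, Willie's observation has exactly the innocent distribution for every message. The formula for deniability alone fails on certain degenerate networks, which we identify.
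\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{sealed} envelope protects a letter, but it does not conceal that a letter was sent. For a person under surveillance, the second fact may be the dangerous one. Kadhe, Jaggi, Bakshi, and Sprintson~\cite{KJBS} asked how much such a person can say if she routinely uses several channels and the watcher can monitor only some of them.

Their model makes three demands. The receiver Bob must recognize that Alice is sending a covert message, and must recover it (\emph{reliability}). The links tapped by the eavesdropper Willie must look as they do when she has no such message (\emph{deniability}). Finally, no observation of Willie's, however unlikely, may change the probability of any message by more than a factor close to one (\emph{hidability}).

The answer in~\cite{KJBS} involves two numbers. Let $C_d$ be the largest entropy of a distribution on the links that has the innocent marginal on every set Willie may tap, and let $h$ be the largest entropy of one of these marginals. Apart from corner cases, the capacity under the first two demands is $C_d$. Under all three it is $C_d-h$.

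Nearly all the labor in that proof goes into achievability. A code is drawn at random in a way that makes decoding automatic, and one must then show that Willie's distribution comes out right. For hidability this requires a multiplicative estimate for every message and every observation at once.

\textbf{Our contribution} is a proof that works in the opposite order. We make Willie's distribution right by definition, and then show that Bob can decode. The demands concerning Willie can be written as linear equations in the joint distribution of message and codeword. These equations have a useless solution, in which the codeword ignores the message. We take instead a solution with the fewest nonzero entries. In it, the number of typical codewords shared by two messages is at most the number of equations involving typical codewords. Up to small exponents, that number is
\[
2^{nR}+2^{nh}\quad\text{for deniability},\qquad
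2^{nR}\cdot 2^{nh}\quad\text{for deniability and hidability},
\]
where $n$ is the block-length and $R$ the rate. A typical codeword has probability about $2^{-nC_d}$, and both formulas follow.

This argument uses the weak law of large numbers and the fact that a homogeneous linear system with more unknowns than equations has a nonzero solution. The converses are the usual ones, and we include them in full. We also settle the corner case $h=C_d$ of the first theorem, which the achievability proof in~\cite{KJBS} leaves out.

\section{Related Work}

\emph{Random binning:} The proof in~\cite{KJBS} bins a strongly typical set at random. Four lemmas control how type classes and conditional type classes fall into the bins, and two further computations turn them into deniability and hidability. We keep from~\cite{KJBS} the maximum-entropy input, the device of using only a $1/n$ fraction of the labels so that Bob can detect activity, and the outline of the converses. The four lemmas and both computations are replaced by Lemma~\ref{lem:sparse}.

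\emph{Resolvability and soft covering:} Hou and Kramer~\cite{HK} obtain stealth and secrecy on wiretap channels by a short random-coding argument. Their criterion is an average over messages and observations, and it does not imply hidability. The strong soft-covering lemma~\cite{Cuff,GCP} uses Chernoff bounds to treat every message, but its conclusion still averages over observations. Song \emph{et al.}~\cite{Song} prove deniability for multipath networks with a jammer, using joint types, a Chernoff bound, and a union bound; they do not treat hidability. All these arguments estimate the output distribution of a random code. That step is absent from the proof below.

\emph{Couplings:} Describing an exactly undetectable encoder as a coupling is an established idea. See Yu and Tan~\cite{YT}, who also study perfect stealth and secrecy on wiretap channels, and Schroeder de Witt \emph{et al.}~\cite{SdW} for steganography.

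\emph{Purification:} As a piece of convex geometry, Lemma~\ref{lem:sparse} is classical. Its proof is the standard argument for the Shapley--Folkman lemma~\cite{Starr}, and it is a finite analogue of the theorem of Dvoretzky, Wald, and Wolfowitz~\cite{DWW} on removing randomization while preserving finitely many integrals. Gutmann \emph{et al.}~\cite{GKRS} prove a continuous result of this kind in which marginals are preserved. We claim only the application to these coding theorems.

\emph{Perfect privacy from convexity:} Two works are nearest to ours in method.
\begin{itemize}
\item Rassouli, Rosas, and G\"und\"uz~\cite{RRG} construct a random label exactly independent of each coordinate of a data vector. They use the sparsity of vertices of the polytope of distributions with given marginals to show that the label leaves few candidates for the data. We need the reverse conclusion, that the data determine the label, and we need the label to be uniform. We therefore make the whole joint distribution sparse, with both marginals fixed.
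\item The preprint~\cite{Dual} builds perfect secret-sharing schemes by giving each possible unauthorized observation a coordinate and applying Tverberg's theorem. We count observations in the same way. Tverberg's theorem, however, does not let one prescribe the common distribution of the observations, which deniability requires.
\end{itemize}

\section{Problem Formulation}

\subsection{Notational Conventions}

Logarithms are binary, $[k]=\{1,\dots,k\}$, and boldface letters are sequences, of length $n$ unless stated otherwise. For a set $W$ of links, $x_W$ is the restriction of a symbol $x$ to $W$, and $p_W$ is the corresponding marginal of a distribution $p$. We write $p^n$ for a product distribution. The total variation distance is $\V(P,P')=\frac12\sum_y|P(y)-P'(y)|=\max_E|P(E)-P'(E)|$. It does not increase when the same, possibly random, map is applied to both distributions.

The converses use the basic properties of entropy and Fano's inequality~\cite[Ch.~2]{CT}: if $M\in[N]$ can be guessed from $Y$ with error probability at most $\eps$, then $H(M|Y)\le 1+\eps\log N$.

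\subsection{Problem Statement}

The model is that of~\cite{KJBS}. There are $C$ noiseless binary links, so one use of the network carries a symbol of $\mathcal X=\{0,1\}^C$. Bob receives Alice's whole transmission $\vX=(X(1),\dots,X(n))$. Willie sees $\vX_W$ for some unknown $W$ in a known nonempty class $\bigW$ of subsets of $[C]$.

When Alice is \emph{innocent} ($T=0$), $\vX\sim q^n$ for a given distribution $q$ on $\mathcal X$. When she is \emph{active} ($T=1$), she holds a message $M$ uniform on $[N]$, where $N=2^{\lceil nR\rceil}$ and $R\ge0$ is the \emph{rate}. She draws $\vX$ from an \emph{encoder} $\Enc(\cdot|M)$, and we call the resulting distribution $\hat p$. The encoder \emph{uses $nr$ private bits} if $\vX$ is a function of $M$ and $nr$ fair bits, that is, if all its probabilities are multiples of $2^{-nr}$.

Bob computes $\hat M\in\{0\}\cup[N]$ from $\vX$. He sets $\hat T=0$ if $\hat M=0$, and $\hat T=1$ otherwise. The encoder and decoder form a \emph{scheme}. The scheme is public, and there is no shared key.

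\begin{definition}[Reliability]
A scheme is $(1-\eps)$-reliable if
\begin{equation}\label{eq:rel}
\Pr(\hat T=1|T=0)+\Pr(\hat T=0|T=1)+\Pr(\hat M\ne M|T=1)\le\eps .
\end{equation}
\end{definition}

\begin{definition}[Deniability]
A scheme is $(1-\eps)$-deniable if $\V(\hat p_W,q_W^n)<\eps$ for all $W\in\bigW$. It is perfectly deniable if these distances are zero.
\end{definition}

\begin{definition}[Hidability]
A scheme is $(1-\eps)$-hidable if
\begin{equation}\label{eq:hid}
1-\eps\le\frac{\Pr(M=m\,|\,\vX_W=\va,\,T=1)}{\Pr(M=m\,|\,T=1)}\le1+\eps
\end{equation}
for all $m$, all $W\in\bigW$, and all $\va$ with $\hat p_W(\va)>0$. It is perfectly hidable if these ratios equal one.
\end{definition}

A rate is \emph{achievable} under some of these requirements if, for every $\eps>0$ and all large $n$, a scheme of that rate meets them. The \emph{capacity} is the supremum of the achievable rates, or zero if there are none. Define
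\[
\mathcal P=\{p:\ p_W=q_W\ \text{for all }W\in\bigW\},\qquad
C_d=\max_{p\in\mathcal P}H(p),\qquad h=\max_{W\in\bigW}H(q_W).
\]
The set $\mathcal P$ is compact and contains $q$, so $h\le H(q)\le C_d$.

\emph{Toy Example:} Let $C=2$, let Willie tap either link, and let $q$ be uniform on $\{00,11\}$. Then $C_d=2$ and $h=1$. Let Bob declare Alice innocent exactly when the two links carry the same sequence. Sending $2n$ message bits uncoded is perfectly deniable. Sending a uniform $n$-bit pad on one link, and its sum modulo two with an $n$-bit message on the other, is perfectly hidable as well. In both cases the sum in~\eqref{eq:rel} is $2^{1-n}$.

\section{Deniable Encoders}

\subsection{Main Result for Deniable Communication}

Call a symbol $x$ \emph{plausible} if $q_W(x_W)>0$ for all $W\in\bigW$. Call the network \emph{degenerate} if, for some $W\in\bigW$, the map $x\mapsto x_W$ is injective on the plausible symbols. Every $p\in\mathcal P$ is supported on plausible symbols, so a degenerate network has $h=C_d$.

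\begin{theorem}[{cf.~\cite[Theorem~1]{KJBS}}]\label{thm:den}
The reliable-deniable capacity of a nondegenerate network is $C_d$. More precisely:
\begin{enumerate}
\item On a nondegenerate network, every rate $R<C_d$ is achievable with $nr$ private bits, where $r$ depends only on the network. If $h<C_d$ and arbitrary encoder probabilities are allowed, the schemes can be made perfectly deniable.
\item On any network, for every $R>C_d$ there is an $\eps>0$ such that, for all large $n$, no scheme of rate $R$ is both $(1-\eps)$-reliable and $(1-\eps)$-deniable.
\item On a degenerate network, no rate is achievable.
\end{enumerate}
\end{theorem}

\begin{remark}
Our statements depart from the wording of~\cite{KJBS} in two places, both of necessity. First, Theorem~1 of~\cite{KJBS} is stated for every $q$, although its proof needs $h<C_d$ and Remark~1 there acknowledges exceptions. Part~3 shows that the networks we exclude admit no communication at all. Second, both converses in~\cite{KJBS} are worded to include a rate equal to the capacity. The toy example achieves both capacities exactly, so the inequalities must be strict.
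\end{remark}

We prove the converse, and then achievability for $h<C_d$. The case $h=C_d$, which contains part~3, is treated in Appendix~\ref{app:corner}. It is not needed for Theorem~\ref{thm:hid}.

\subsection{Converse}\label{sec:conv}

Suppose that schemes of rate $R$ are $(1-\eps_n)$-reliable and $(1-\eps_n)$-deniable along a sequence $n\to\infty$, with $\eps_n\to0$. We must show that $R\le C_d$.

Let Alice be active, let $\tau$ be an independent uniform time in $[n]$, and let $\bar p_n$ be the distribution of $X(\tau)$. Pass to a subsequence along which $\bar p_n$ converges, say to $\bar p$. Deniability gives $\V((\bar p_n)_W,q_W)<\eps_n$ for all $W\in\bigW$, so $\bar p\in\mathcal P$. Now
\[
(1-\eps_n)\log N-1\overset{(a)}{\le} I(M;\vX)\le\sum_{t=1}^nH(X(t))\overset{(b)}{\le} nH(\bar p_n),
\]
where (a) is Fano's inequality and (b) is concavity of entropy. Dividing by $n$ and taking the limit gives $R\le H(\bar p)\le C_d$.

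\subsection{Achievability}\label{sec:ach}

The following lemma says that a label $J$ can be made almost a function of $Y$ without changing the probabilities of a moderate number of events. It is proved in Appendix~\ref{app:lemma} by taking a solution of smallest support.

\begin{lemma}\label{lem:sparse}
Let $Q_0$ be a distribution on a finite set $\mathcal J\times\mathcal Y$, with marginal $P$ on $\mathcal Y$, and let $\mathcal E$ be a family of events in $\mathcal J\times\mathcal Y$. Suppose that $P(y)\le\rho$ on a set $\A\subseteq\mathcal Y$, and that at most $K$ of the events meet $\mathcal J\times\A$. Then there are a distribution $Q$ on $\mathcal J\times\mathcal Y$ and a function $g:\mathcal Y\to\mathcal J$ such that $Q$ has marginal $P$, $Q(E)=Q_0(E)$ for every $E\in\mathcal E$, and, for $(J,Y)\sim Q$,
\[
\Pr(g(Y)\ne J)\le P(\A^c)+K\rho .
\]
\end{lemma}

Every event keeps its probability, but only those meeting $\mathcal J\times\A$ are counted. This is why Willie's rare observations will need no separate treatment.

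Fix $p\in\mathcal P$ with $H(p)=C_d$. For $\delta>0$, let
\begin{equation}\label{eq:typ}
\A=\bigl\{\vx:\ p^n(\vx)\le2^{-n(C_d-\delta)},\ \ q_W^n(\vx_W)\ge2^{-n(h+\delta)}\ \text{for all }W\in\bigW\bigr\}.
\end{equation}
Since $p_W=q_W$ and $H(q_W)\le h$, the weak law of large numbers gives $p^n(\A^c)\to0$. Since each $q_W^n$ has total mass one, the number of pairs $(W,\vx_W)$ with $W\in\bigW$ and $\vx\in\A$ is at most
\[
D=|\bigW|\,2^{n(h+\delta)}.
\]

\textbf{Codebook:} Let $R<C_d$ and $h<C_d$, and choose $\delta$ with $\max\{R,h\}+2\delta<C_d$. We build $n$ codes at once, indexed by $S\in[n]$, and keep one of them. Under $Q_0$, let the label $J=(S,M)$ be uniform on $[n]\times[N]$ and independent of $Y=\vX\sim p^n$. Let $\mathcal E$ consist of the events
\begin{equation}\label{eq:ev1}
\{S=s,\ M=m\}\qquad\text{and}\qquad\{S=s,\ \vX_W=\va\},
\end{equation}
for all $s$, $m$, $W\in\bigW$, and $\va$. At most $n(N+D)$ of them meet $\mathcal J\times\A$. Lemma~\ref{lem:sparse} therefore gives $Q$ and $g$ with
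\[
\eta_n:=Q\bigl(g(\vX)\ne(S,M)\bigr)\le p^n(\A^c)+n(N+D)\,2^{-n(C_d-\delta)}\longrightarrow0 .
\]
A public index $s$ will be fixed below.

\textbf{Encoding:} To send $m$, Alice draws $\vX$ from $Q(\cdot\,|\,S=s,M=m)$. By the first family in~\eqref{eq:ev1}, $(S,M)$ is still uniform under $Q$. Hence the active pair $(M,\vX)$ has distribution $Q(\cdot\,|\,S=s)$.

\textbf{Decoding:} Bob outputs $m$ if $g(\vX)=(s,m)$. If the first component of $g(\vX)$ is not $s$, he outputs $0$.

\textbf{Deniability:} The second family in~\eqref{eq:ev1} gives $\hat p_W(\va)=Q(\vX_W=\va\,|\,S=s)=q_W^n(\va)$. The scheme is perfectly deniable, whatever the choice of $s$.

\textbf{Reliability:} Let $\alpha_s$ be the probability under $q^n$ that the first component of $g(\vX)$ is $s$, and let $\beta_s=Q(g(\vX)\ne(S,M)\,|\,S=s)$. The sum in~\eqref{eq:rel} is at most $\alpha_s+2\beta_s$. The average of this bound over $s\in[n]$ is $1/n+2\eta_n$, which tends to zero. Fix an $s$ for which the bound is at most its average.

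\textbf{Private bits:} Let $\gamma$ be the smallest positive value taken by any $q_W$ with $W\in\bigW$, and let $r=\lceil C+1+\log(1/\gamma)\rceil$. For each $m$, list the probabilities $\Enc(\vx|m)$ in some order and round their partial sums down to multiples of $2^{-nr}$. The new encoder uses $nr$ private bits. Each probability moves by less than $2^{-nr}$, and zeros remain zeros. Given any message, the probability of any set of codewords thus moves by at most
\begin{equation}\label{eq:round}
2^{nC}\,2^{-nr}\le\gamma^n2^{-n}.
\end{equation}
So the error probabilities and the distances $\V(\hat p_W,q_W^n)$ still tend to zero. This proves part~1 of Theorem~\ref{thm:den} for $h<C_d$.

\section{Deniable and Hidable Encoders}

\subsection{Main Result for Deniable and Hidable Communication}

\begin{theorem}[{cf.~\cite[Theorem~2]{KJBS}}]\label{thm:hid}
For every $q$ and $\bigW$, the reliable-deniable-hidable capacity is
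\[
C_{h,d}=\max_{p\in\mathcal P}\ \min_{W\in\bigW}\,\bigl[H(p)-H(p_W)\bigr]=C_d-h .
\]
More precisely:
\begin{enumerate}
\item Every rate $R<C_{h,d}$ is achievable with $nr$ private bits, where $r$ depends only on the network. If arbitrary encoder probabilities are allowed, the schemes can be made perfectly deniable and perfectly hidable.
\item For every $R>C_{h,d}$ there is an $\eps>0$ such that, for all large $n$, no scheme of rate $R$ is $(1-\eps)$-reliable, $(1-\eps)$-deniable, and $(1-\eps)$-hidable.
\end{enumerate}
\end{theorem}

The two expressions for $C_{h,d}$ agree because $p_W=q_W$ for all $p\in\mathcal P$.

\subsection{Converse}

Take schemes and distributions $\bar p_n\to\bar p\in\mathcal P$ as in Section~\ref{sec:conv}, and suppose that the schemes are also $(1-\eps_n)$-hidable, with $\eps_n\le1$. Choose $W\in\bigW$ with $H(q_W)=h$. Then
\begin{align*}
\log N-1&\overset{(a)}{\le}H(M|\vX_W)\le H(\vX|\vX_W)+H(M|\vX)\\
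&\overset{(b)}{\le}\sum_{t=1}^nH\bigl(X(t)\,|\,X_W(t)\bigr)+1+\eps_n\log N\\
&\overset{(c)}{\le}n\bigl[H(\bar p_n)-H((\bar p_n)_W)\bigr]+1+\eps_n\log N .
\end{align*}
Here (a) holds because~\eqref{eq:hid} bounds every posterior probability by $2/N$. Step (b) uses the chain rule, the fact that conditioning reduces entropy, and Fano's inequality. For (c), write the sum as $nH(X(\tau)|X_W(\tau),\tau)$ and drop the conditioning on $\tau$. In the limit, $R\le H(\bar p)-h\le C_d-h$.

\subsection{Achievability}

\textbf{Codebook:} Let $0\le R<C_d-h$, and choose $\delta$ with $R+h+2\delta<C_d$. Use the construction of Section~\ref{sec:ach}, replacing~\eqref{eq:ev1} by the finer events
\begin{equation}\label{eq:ev2}
\{S=s,\ M=m,\ \vX_W=\va\}.
\end{equation}
At most $nND$ of them meet $\mathcal J\times\A$, so Lemma~\ref{lem:sparse} now gives
\[
\eta_n\le p^n(\A^c)+nND\,2^{-n(C_d-\delta)}\longrightarrow0 .
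\]

\textbf{Deniability and Reliability:} Each event in~\eqref{eq:ev1} is a disjoint union of events in~\eqref{eq:ev2}, so it keeps its probability. The encoder, the decoder, and their analysis are therefore unchanged.

\textbf{Hidability:} Since $Q$ and $Q_0$ agree on~\eqref{eq:ev2},
\begin{equation}\label{eq:exact}
\Pr(\vX_W=\va\,|\,M=m,\,T=1)=q_W^n(\va)\qquad\text{for all }m,\ W\in\bigW,\ \va .
\end{equation}
Thus $\vX_W$ is independent of $M$, and the scheme is perfectly hidable.

\textbf{Private bits:} Round the encoder as before. The right side of~\eqref{eq:exact} is either zero or at least $\gamma^n$. Zeros remain zeros, so by~\eqref{eq:round} the left side stays within a factor $1\pm2^{-n}$ of $q_W^n(\va)$. The same holds for its average over $m$, which is $\hat p_W(\va)$. By Bayes' rule, the ratio in~\eqref{eq:hid} is the quotient of these two quantities. It therefore lies between $(1-2^{-n})/(1+2^{-n})$ and the reciprocal of this number. This completes the proof of Theorem~\ref{thm:hid}.

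\begin{remark}
The code of~\cite{KJBS} never errs when Alice is active, and it meets the demands concerning Willie approximately. Before rounding, the present code meets those demands exactly and leaves Bob a vanishing probability of error, as~\eqref{eq:rel} permits.
\end{remark}

\section{Conclusion}

Both capacity formulas of~\cite{KJBS} compare the number of typical codewords with a number of linear equations. Deniability calls for one equation per message and one per typical observation, whereas hidability calls for one per pair. Passing from the sum to the product is what lowers the capacity of a nondegenerate network from $C_d$ to $C_d-h$. The linear system has exponential size, so this argument, like random binning, does not give an efficient encoder.

\appendices

\section{Proof of Lemma~\ref{lem:sparse}}\label{app:lemma}

Among the distributions that have marginal $P$ and agree with $Q_0$ on $\mathcal E$, let $Q$ have the fewest nonzero entries. One exists, because $Q_0$ is a candidate. Let $g(y)$ be a label $j$ that maximizes $Q(j,y)$. Call $y$ \emph{ambiguous} if there are labels $j_y\ne j'_y$ with $Q(j_y,y)>0$ and $Q(j'_y,y)>0$. An error can occur only when $Y$ is ambiguous, so it suffices to show that $\A$ contains at most $K$ ambiguous points.

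Suppose that it contains more. Introduce a real unknown $c_y$ for each of them, and put
\[
\Delta(j_y,y)=c_y,\qquad\Delta(j'_y,y)=-c_y,\qquad\Delta=0\ \text{elsewhere}.
\]
The signed measure $\Delta$ has zero marginal on $\mathcal Y$, and it vanishes on every event that misses $\mathcal J\times\A$. For the remaining $E\in\mathcal E$, the conditions $\Delta(E)=0$ are at most $K$ homogeneous linear equations in more than $K$ unknowns. Take a nonzero solution. Then $\Delta$ has a negative entry and is zero wherever $Q$ is zero. Increase $\lambda$ from $0$ until a positive entry of $Q+\lambda\Delta$ first reaches zero. The result is a candidate with fewer nonzero entries than $Q$, a contradiction.\hfill$\blacksquare$

\section{The Corner Case $h=C_d$ of Theorem~\ref{thm:den}}\label{app:corner}

\subsection{Degenerate Networks}

Here Willie can imitate Bob. By degeneracy, there are a set $W\in\bigW$ and a map $\phi$ with $\phi(\vx_W)=\vx$ for every sequence $\vx$ of plausible symbols. In particular, $\phi$ carries $q_W^n$ to $q^n$.

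Consider a $(1-\eps)$-deniable scheme with Alice active. The distribution of $\phi(\vX_W)$ is within $\eps$ of $q^n$. Moreover, $\phi(\vX_W)\ne\vX$ only if $q_{W'}^n(\vX_{W'})=0$ for some $W'\in\bigW$, and deniability bounds the probability of this by $|\bigW|\eps$. Hence $\V(\hat p,q^n)\le(|\bigW|+1)\eps$. If the scheme is also $(1-\eps)$-reliable, the event $\{\hat T=1\}$ shows that $\V(\hat p,q^n)\ge1-\eps$. So $\eps\ge1/(|\bigW|+2)$, which proves part~3.

\subsection{Nondegenerate Networks}

Choose $W_0\in\bigW$ with $H(q_{W_0})=h=C_d$. Then $H(q)=H(q_{W_0})$, so $x\mapsto x_{W_0}$ is injective on the support of $q$. It is not injective on the plausible symbols, so some plausible symbol $z$ has $q(z)=0$. (For example, if $q$ is uniform on $\{100,010,001\}$ and Willie may tap any two links, then $z=000$.) Alice uses $z$ as a flag.

Let $k=\lceil\sqrt n\,\rceil$. When active, Alice draws a header from $q^k$ and overwrites one uniformly chosen position with $z$. Bob declares her active exactly when $z$ occurs among the first $k$ symbols, and this decision is never wrong.

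Fix $W\in\bigW$, put $\theta=q_W(z_W)>0$, and let $B(\va)$ count the occurrences of $z_W$ in a sequence $\va$ of length $k$. Willie sees the header $\va$ with probability $q_W^k(\va)B(\va)/(k\theta)$. Under $q_W^k$, the count $B$ is binomial, with mean $k\theta$ and variance at most $k\theta$. The distance between his view of the header and $q_W^k$ is therefore
\[
\frac12\,\mathbb E\left|\frac{B}{k\theta}-1\right|\le\frac1{2\sqrt{k\theta}}\longrightarrow0 .
\]

The other $n-k$ symbols carry the message and are drawn independently of the header. Choose $\delta$ with $R+\delta<C_d$. Apply Lemma~\ref{lem:sparse} to $J=M$ and an independent $Y\sim p^{n-k}$, with the $N$ events $\{M=m\}$ and the set~\eqref{eq:typ} for length $n-k$. Alice draws from $Q(\cdot\,|\,M=m)$, and Bob applies $g$. His error probability is at most $o(1)+N2^{-(n-k)(C_d-\delta)}$, which tends to zero. These symbols have distribution exactly $p^{n-k}$, so they add nothing to Willie's distance. Rounding as in~\eqref{eq:round} completes the proof of part~1.\hfill$\blacksquare$

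\end{document}
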